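\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,caption}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{LogCache: An Approximation Scheme for Model-Based Dynamic Content Caching with Update Logs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present LogCache, a model-based policy for a cache that pays for fetches and for stale responses, and that learns about updates only by fetching. The requests and updates of an item may follow any law on a finite set of paths, given through conditional means and conditional samples. This covers unknown rates, bursts and abrupt changes. We first show that, for a single item whose fetches return its update log, a myopic rule costs at most twice the optimum. Building on this rule, LogCache is a polynomial-time approximation scheme. For independent items it attains $1+\epsilon$ times the optimal cost with $1+\epsilon$ times the storage, under an average occupancy budget or, for large caches, a hard capacity. For arbitrarily correlated items of equal size, with at most one request per slot and catalog-wide logs, we obtain a factor of six without extra storage. When fetches return only version numbers, the approximation scheme still applies if each version counter is Markov and independent of the requests. In general, however, the optimum with version numbers alone is NP-hard to approximate within any constant, even for one item with efficient exact inference.
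\end{abstract}

\section{Introduction}

An edge cache in a content distribution network holds copies that go out of date. It cannot see this happen, because updates take place at a remote database. A fetch therefore replaces a stale copy and is also the cache's only measurement of the update process. Balancing fetching cost against the Age-of-Version \cite{fresh} is thus a partially observed control problem.

The problem is well understood when arrivals are memoryless. Threshold policies are optimal for Poisson and Bernoulli models \cite{pushpull,liu}, and a Whittle index is available under a hard capacity \cite{koley}. Work on crawling learns Poisson change rates or competes with fixed polling rates \cite{kolobov19,kolobov20}, and studies how renewal update laws can be estimated from different kinds of feedback \cite{li}.

Abolhassani, Eryilmaz and Hou \cite{swift} asked how far model-based learning can go. Their SwiftCache inserts running estimates into the optimal Poisson timers and adapts without retraining. In their simulations it loses to reinforcement learning (RL) once traffic is far from Poisson. This leaves open whether an efficient model-based policy can be nearly optimal in a general environment. To our knowledge, no approximation guarantee was known for arbitrary hidden update processes.

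In this study we show that the answer depends on what a fetch returns.
\begin{itemize}
\item With the item's update log, a myopic rule is within a factor two of the optimum for one item (Theorem~\ref{thm:two}).
\item With logs, there is a polynomial-time approximation scheme for one item (Theorem~\ref{thm:ptas}). It extends to independent items under a storage constraint, using $1+\epsilon$ times the storage (Theorem~\ref{thm:storage}). No stationarity, mixing or Markov property is assumed.
\item With version numbers only, no constant factor is possible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). Version numbers do suffice for the slotted form of the unknown-rate problem of \cite{swift}, under independent priors (Proposition~\ref{prop:markov}).
\end{itemize}

Our tools have several sources. The myopic rule adapts rent-or-buy arguments \cite{karlin} and cost balancing in inventory control \cite{levi}, where observations do not depend on actions. For static content, the dominating distribution algorithm \cite{lpr} is within a factor two of the best online policy \cite{pv}; see \cite{kesselheim} for recent offline comparisons under correlated inputs. Sparse sampling \cite{kmn} and multistage covering algorithms \cite{swamy} are polynomial only for a bounded number of stages. Nested simulation removes this limit for optimal stopping \cite{goldberg} and has been applied to first-order methods \cite{zhang}. Those methods take the information to be exogenous. Here the policy stops an unbounded number of times, and each stop determines what it knows.

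Section~\ref{sec:model} gives the model. Section~\ref{sec:opt} describes the optimal policy and the myopic rule. Section~\ref{sec:scheme} presents LogCache. Section~\ref{sec:compare} treats model-free learning and version feedback, and Section~\ref{sec:end} concludes.

\section{System Model}
\label{sec:model}

There are $N$ items, with sizes $b_n\in[b_{\min},b_{\max}]$. Each time slot consists of a \emph{service step} followed by a \emph{storage step}, and steps are numbered $1,\dots,T$. In service step $t$, the version counter of item $n$ rises to $V_n(t)$ and $r_n(t)$ requests arrive. Nothing arrives in a storage step. In every step the cache sees the requests and then fetches, keeps or drops each item. It starts empty and must hold every item being requested. Occupancy is measured in storage steps, so an item can be served without being stored.

\noindent\textbf{Environment:} The environment is the joint law of all $V_n$ and $r_n$, on a finite set of paths. Unknown parameters and change points are included through a prior.

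\noindent\textbf{Fetching and Aging Costs:} A fetch costs $K_n=b_nc_f$. A request served at $t$ from a copy fetched at $s$ costs $c_a(V_n(t)-V_n(s))$.

\noindent\textbf{Feedback:} Under \emph{version feedback}, a fetch of item $n$ at $t$ reveals $V_n(t)$. Under \emph{log feedback}, it reveals $V_n(1),\dots,V_n(t)$. A policy may use the requests so far, earlier feedback and private randomness. It may fetch without a request.

\noindent\textbf{Problem Statement:} We minimize the expected total cost. An \emph{average budget} requires the expected time-average occupancy to be at most $B$, as in \cite{swift}. A \emph{hard capacity} requires occupancy at most $B$ in every storage step. The optimum over all policies is $C^*(B)$.

The core is the \emph{priced problem} for one item, in which storage step $t$ has a given price $\rho_t\ge0$. Zero prices describe an unlimited cache. We omit $n$ and scale costs so that a fetch costs $1$. Holding through step $t$ a copy fetched at $s$ incurs the \emph{charge}
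\[
c_{s,t}=\begin{cases}c_a\,r(t)\,(V(t)-V(s))&\text{in a service step,}\\ \rho_t&\text{in a storage step.}\end{cases}
\]
Charges are nonnegative and nonincreasing in $s$, and $c_{t,t}=0$ at requests. Theorems~\ref{thm:two} and~\ref{thm:ptas} use nothing else about them.

Let $\cH_{s,t}$ be the information consisting of the counters up to $s$ and the requests up to $t$, and let $\cF_s=\cH_{s,s}$. Define the \emph{forecasts}
\[
f_{s,t}=\E[c_{s,t}\mid\cH_{s,t}],\qquad F_s(t)=\sum_{u=s+1}^{t}f_{s,u}.
\]

\noindent\textbf{Model Access:} Given a value of $\cH_{s,t}$, the model returns $f_{s,t}$ and can draw a full path from the conditional law. The input size $\ell\ge2$ bounds $N$, $T$, the bit length of a path and of the parameters, and the time for one model call. Hidden Markov models provide this access in polynomial time.

\section{The Optimal Policy}
\label{sec:opt}

Consider the priced problem with log feedback. A \emph{lease} opens with a fetch at a request step $s$. It drops the copy at a stopping time $e>s$ of $(\cH_{s,t})_t$, and it ends at the first request step $s'\ge e$, or at $T+1$ if there is none. Its cost is $1+\sum_{s<t<e}c_{s,t}$. A \emph{lease policy} is a sequence of consecutive leases. We repeatedly use the identity
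\begin{equation}\label{eq:tower}
\E[1_A\,c_{s,t}]=\E[1_A\,f_{s,t}]\qquad\text{for }A\in\cH_{s,t}.
\end{equation}
In particular, a lease has the same expected cost as its \emph{score} $1+F_s(e-1)$.

An \emph{instance} $I=(s,\tau)$ consists of a request step $s$, a value of $\cF_s$, and a stopping time $\tau>s$ of $(\cH_{s,t})_t$ that is a request step or $T+1$. The task is to cover $[s,\tau)$ by leases, all cut off at $\tau$. Expectations are conditional on the given history, and the optimal cost is $C^*(I)\ge1$. The full problem is the instance that starts at the first request and has $\tau=T+1$.

The \emph{balancing rule} drops a copy fetched at $s$ at the first $t$ with $F_s(t)>1$. We write $\sigma_1<\dots<\sigma_J$ for its fetch times on an instance, put $\sigma_{J+1}=\tau$, and call $[\sigma_j,\sigma_{j+1})$ \emph{epoch} $j$.

\begin{theorem}\label{thm:two}
In the priced problem with log feedback, some lease policy is optimal. On every instance, the expected cost $C^{\rm bal}$ of the balancing rule satisfies
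\begin{equation}\label{eq:two}
\E J\le C^*(I)\le C^{\rm bal}(I)\le2\,\E J.
\end{equation}
\end{theorem}

\begin{proof}
By conditioning on private randomness, it suffices to compare with a deterministic policy $\pi$. For a request step $s$, let $e_\pi(s)$ be the first later step at which $\pi$ fetches or holds no copy, capped at $\tau$. Up to and including that step, $\pi$ has seen no counter later than $s$. Hence $e_\pi(s)$ is a stopping time of $(\cH_{s,t})_t$.

A lease policy \emph{follows} $\pi$ if it drops each copy fetched at $s$ at time $e_\pi(s)$. While the follower holds a copy, $\pi$ holds one that is no newer. If $s<s'$ are consecutive fetches of the follower, then $\pi$ fetches in $(s,s']$. So after its opening fetch, the follower pays no more than $\pi$, on every path and up to every step. Since $\pi$ must fetch by the first request, the first claim follows.

Every lease of the balancing rule has score at most $2$, which gives the last inequality in \eqref{eq:two}. For the first, let $\pi$ be optimal. Let $A_{s,t}$ be the event that the rule fetches at $s$, has not dropped that copy before $t$, and $s<t<e_\pi(s)$. Then $A_{s,t}\in\cH_{s,t}$. For $j<J$, either $\pi$ fetches in $(\sigma_j,\sigma_{j+1}]$ or it holds an old copy throughout that interval. In the second case $\sum_t1_{A_{\sigma_j,t}}f_{\sigma_j,t}>1$. Counting also the opening fetch of $\pi$,
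\[
J\le\#\{\text{fetches of }\pi\}+\sum_{s<t}1_{A_{s,t}}f_{s,t}.
\]
For each $t$ at most one $A_{s,t}$ occurs, and on it $\pi$ pays at least $c_{s,t}$. Take expectations and apply \eqref{eq:tower}.
\end{proof}

The factor two is tight for this rule. If $c_a=1/M$ and each update is followed by $M+1$ single requests, the rule pays $2$ per update and an immediate fetch pays $1$.

\section{Model-Based Learning}
\label{sec:scheme}

We now remove the factor two.

\begin{theorem}\label{thm:ptas}
For every $\epsilon\in(0,1)$ and every environment given by model access, LogCache solves the priced problem under log feedback with expected cost at most $1+\epsilon$ times the optimum. Its running time is $\ell^{\,\mathrm{poly}(1/\epsilon)}$.
\end{theorem}

The difficulty comes from rare hidden events. One optimal lease may span many epochs, and one epoch may contain many optimal leases. Both kinds of event can carry a constant share of the expected cost. We handle the first by pricing the epochs and the second by recursion.

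Fix an integer $m\ge44/\epsilon$. LogCache has levels $k=0,\dots,\lceil\log_2m\rceil$, and the top level is the one executed. On each instance, a level provides a lease policy and a nonnegative score $Z$, which is a function of the path. Level $0$ is the balancing rule, with $Z=2J$. Higher levels only simulate the balancing rule. After any fetch, its past can be reconstructed from the log.

The \emph{marks} of a lease opened at $s$ are
\[
e_i(s)=\tau\wedge\min\{t>s:F_s(t)>i/m\},\quad 1\le i\le m^2.
\]
A \emph{grid lease} drops its copy at a mark. A \emph{chain} of level $k$ starts at some $\sigma_i$ and makes $m$ adaptively chosen grid leases, or fewer if it reaches $\tau$. If these end at a step $s$ with $\sigma_j<s<\sigma_{j+1}$, the chain continues with a \emph{completion}: it runs level $k-1$ on the instance $(s,\sigma_{j+1})$. A chain therefore covers a run of whole epochs. Its score is the sum of the scores of its grid leases and its completion.

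Level $k$ builds a weighted family of chains. Let $z_j$ be the total weight covering epoch $j$, and let $X$ be the weighted sum of the chain scores. Put $\eta=1/m^2$. Let $p(z)$ equal $2$ for $z\le1$ and $0$ for $z\ge1+1/m$, and be linear in between. The score of level $k$ is
\begin{equation}\label{eq:score}
Z=X+\sum_{j=1}^J\phi(z_j),\qquad\phi(z)=\int_z^\infty p(x)\,dx.
\end{equation}
The \emph{profit} of a chain is the sum of $p(z_j+\eta)$ over the epochs it covers, minus its score.

\begin{algorithm}
\caption*{\textbf{LogCache: Level $k\ge1$ on an Instance}}
\begin{algorithmic}[1]
\State Start with an empty family.
\For{$m^3$ rounds}
 \For{$2m^2$ layers}
  \State Fix the current $(z_j)$ for computing profits.
  \For{each epoch $i$, in time order, that no earlier chain of this layer covers}
   \State Choose a chain starting at $\sigma_i$, or none, to maximize the expected profit given $\cF_{\sigma_i}$, within $1/(2m^3)$.
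  \EndFor
  \State Add the chosen chains, each with weight $\eta$.
 \EndFor
 \State Multiply all weights by $1-\eta$.
\EndFor
\State Follow random chains as in Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

The loops define a function of the path, and every choice in it depends only on the past. The cache evaluates this function on its log, and on sampled continuations when it needs an expectation.

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
We show that the family can be executed at expected cost at most $\E Z$, that each level halves the excess cost up to $O(1/m)$, and that sampling implements all choices. The details are in the appendix.
\end{proof}

Prices now let us enforce a storage constraint. Items are \emph{independent} if the pairs $(V_n,r_n)$ are independent over $n$. The requests and updates of one item may depend on each other.

\begin{theorem}\label{thm:storage}
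Assume independent items, log feedback, model access, $B\ge b_{\max}$, and that at least one request surely occurs. For $\epsilon\in(0,1)$, one can construct in time $\ell^{\,\mathrm{poly}(1/\epsilon)}$, with probability at least $1-2^{-\ell}$, a policy that runs in the same time, has expected cost at most $(1+\epsilon)C^*(B)$, and meets the average budget $(1+\epsilon)B$. The same holds for hard capacities if
\begin{equation}\label{eq:large}
B\ge\frac{10\,b_{\max}}{\epsilon^2}\ln\frac{10NT^2b_{\max}}{\epsilon\,b_{\min}}.
\end{equation}
\end{theorem}

A constant factor remains possible without independence or extra storage.

\begin{proposition}\label{prop:six}
Suppose items have equal sizes, each slot has at most one request, and every fetch returns the logs of all items. For any joint law and any hard capacity, there is a policy of expected cost at most $6C^*(B)$. It runs in polynomial time given forecasts and the conditional probabilities that one item is requested before another.
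\end{proposition}

Both proofs are in the appendix.

\section{Comparison to Model-Free Learning}
\label{sec:compare}

Our benchmark includes every learning algorithm, with cost averaged over the prior. A separation argument gives a comparison in each environment separately.

\begin{proposition}\label{prop:minimax}
Consider the priced problem with log feedback, a finite family of environments $\theta$, any policy $\pi$, and $\delta>0$. There is a random choice of prior on the family for which the balancing rule costs at most $2C_\theta(\pi)+\delta$ in every $\theta$. Here $C_\theta$ denotes expected cost in $\theta$.
\end{proposition}

\begin{proof}
For a prior $w$ of full support, let $\pi_w$ be the balancing rule and let $v_w=(C_\theta(\pi_w)-2C_\theta(\pi))_\theta$. These vectors are bounded, and $\langle w,v_w\rangle\le0$ by Theorem~\ref{thm:two}. If no convex combination had all coordinates at most $\delta$, a separating prior $u$ would satisfy $\langle u,v_w\rangle\ge\delta$ for all $w$. Letting $w\to u$ gives a contradiction.
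\end{proof}

We next turn to version feedback, which is what SwiftCache uses.

\begin{proposition}\label{prop:markov}
For one item, let $V$ be a possibly time-inhomogeneous Markov chain independent of the requests. Every policy with log feedback can then be simulated with version feedback, at the same expected cost and with the same law of occupancy.
\end{proposition}

\begin{proof}
At consecutive fetches $s<s'$, draw the missing counters from their conditional law given $V(s)$ and $V(s')$, and pass them to the policy. The law of the next reading depends on the past only through the latest reading. By induction, the imputed log, requests and actions have their original joint law. Also, $f_{s,t}$ depends on the log only through $V(s)$, so \eqref{eq:tower} gives equal expected costs.
\end{proof}

Theorems~\ref{thm:two}--\ref{thm:storage} thus hold with version feedback for such counters, when their transition probabilities are given. An example is an item updated in each slot with an unknown probability drawn from a prior, since the number of updates is a sufficient statistic. Without such structure the problem changes completely.

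\begin{theorem}\label{thm:hard}
With version feedback, approximating the optimal cost within any constant factor is NP-hard. No polynomial-time policy achieves a constant factor unless $\mathrm{NP}=\mathrm{RP}$. This holds for one item, an unlimited cache, deterministic requests, and environments whose forecasts and conditional samples are computable in polynomial time given any version readings.
\end{theorem}

The proof, in the appendix, hides the time of a future update in past counter values. A later reading no longer reveals those values, whereas a log does. Choosing observations is known to be hard in other graphical models \cite{krause}.

\section{Conclusion}
\label{sec:end}

With update logs and access to a correct model, dynamic content caching for independent items has an approximation scheme with slightly enlarged storage, whatever the arrival laws. With version numbers alone, the general problem has no efficient constant approximation unless $\mathrm{NP}=\mathrm{RP}$. The exponent of LogCache is large, so the balancing rule is the policy suited to deployment. A scheme for correlated catalogs, and one without extra storage, remain open.

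\appendix

\noindent\textbf{Proof of Theorem~\ref{thm:ptas}:}
We first assume that every choice has the stated accuracy. We prove by induction that level $k$, on every instance, has expected cost at most $\E Z$, and that $\E Z\le\gamma_kC^*(I)$, where
\begin{equation}\label{eq:gamma}
\gamma_0=2,\qquad\gamma_k=\frac{1+\gamma_{k-1}}2+\frac{21}m.
\end{equation}
Level $0$ is Theorem~\ref{thm:two}. Since $m\ge44$, all $\gamma_k$ lie in $[1,2]$. Fix $k\ge1$ and an instance, and write $C^*=C^*(I)$, $\gamma=\gamma_{k-1}$ and $\bar J=\E J\le C^*$.

\begin{lemma}\label{lem:round}
The family can be executed by a randomized lease policy of expected cost at most $\E Z$, whatever the accuracy of the choices.
\end{lemma}

\begin{proof}
The set of chains covering epoch $j$ is determined by $\cF_{\sigma_j}$. Distribute one unit of mass as follows. Mass placed on a chain stays there until the chain ends. At $\sigma_j$, place the unassigned mass on the chains covering epoch $j$, in a fixed order and never exceeding their weights. The remainder, $(1-z_j)^+$, goes to the balancing rule for that epoch only.

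The cache behaves as a random particle of this mass. It follows its current chain, or the balancing rule, in the sense of Theorem~\ref{thm:two}. When that assignment ends at some $\sigma_j$, the cache fetches and reconstructs the family up to $\sigma_j$ from the log. It then draws its next assignment in proportion to the newly placed mass. By induction, given the path, its assignment probabilities equal the masses.

The probability of ever joining a chain is therefore at most its weight. On joining, the cache pays one fetch and at most the chain's later costs. This is at most the full cost of the chain, which includes an opening fetch. By \eqref{eq:tower} and induction on $k$, a launched chain has expected cost at most its expected score. So chains contribute at most $\E X$.

An epoch of the balancing rule has expected cost at most $2$ given $\cF_{\sigma_j}$. These epochs contribute at most $\E\sum_j2(1-z_j)^+\le\E\sum_j\phi(z_j)$.
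\end{proof}

\begin{lemma}\label{lem:cover}
Declare some epochs \emph{free}, the status of epoch $i$ being determined by $\cF_{\sigma_i}$. There are disjoint chains, launched at free epochs using only the past, that cover all free epochs and have expected total score at most
\[
\Gamma=\Bigl(\frac{1+\gamma}2+\frac4m\Bigr)C^*.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal deterministic lease policy. Launch a chain at each free epoch that is not already covered. A grid lease opened at $s$ drops at the first mark that is at least $e_\pi(s)$, or at the last mark if there is none. Let $H$ be the expected total score of these grid leases, and let $\Lambda\le H$ be their expected number. Let $Q$ be the expected sum of the optimal costs of the completion instances. The expected number of completions is at most $\Lambda/m$, and the expected total score is at most $H+\gamma Q$.

\emph{Comparison with $\pi$.} Consider a grid lease that opens at $s$, drops at $e$ and ends at $s'$. Put $Y=F_s(\min\{e,e_\pi(s)-1\})$. Let $\chi=1$ if $s'=\tau$ or $\pi$ fetches in $(s,s']$, and let $\chi=0$ otherwise. Put $W=Y+\chi$.

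If $e=e_i(s)$ is the first mark at least $e_\pi(s)$, then $\chi=1$, $Y\ge(i-1)/m$ and $F_s(e-1)\le i/m$. Otherwise $e=e_{m^2}(s)<e_\pi(s)$, so $Y>m\ge F_s(e-1)$. In both cases
\begin{equation}\label{eq:W}
W\ge1,\qquad1+F_s(e-1)\le(1+1/m)W.
\end{equation}

The event that $f_{s,t}$ appears in some $Y$ belongs to $\cH_{s,t}$, and on it $\pi$ pays at least $c_{s,t}$. By \eqref{eq:tower}, $\E\sum W$ is at most the expected cost of $\pi$ on the intervals $(s,s']$, plus its opening fetch, which pays for the single case $s'=\tau$. By following $\pi$, a completion instance $(s,\sigma_{j+1})$ can be solved for $1$ plus the cost of $\pi$ on that open interval. All these intervals are disjoint, and $\Lambda\le\E\sum W$. Hence \eqref{eq:W} gives
\begin{equation}\label{eq:HQ}
H+Q\le(1+2/m)C^*.
\end{equation}

\emph{Comparison with the balancing rule.} A completion in epoch $j$ can also be solved by following the balancing rule, for $1$ plus that rule's remaining charges in the epoch. The chain began at or before $\sigma_j$. So one of its grid leases opened at or before $\sigma_j$ and ended after $\sigma_j$, no later than the start of the completion.

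Let $D_{s,t}$ be the event that the balancing rule holds through $t$ a copy fetched at $s$, and that some grid lease opened at or before $s$ ends in $(s,t]$. That lease sees no counter later than $s$, so $D_{s,t}\in\cH_{s,t}$. Therefore
\[
Q\le\frac\Lambda m+\E\sum_{s<t}1_{D_{s,t}}c_{s,t}=\frac\Lambda m+\E\sum_{s<t}1_{D_{s,t}}f_{s,t}.
\]
An epoch contributes at most $1$ to the last sum, and contributes only if a grid lease ends inside it. Thus $Q\le(1+1/m)\Lambda\le(1+1/m)H$.

Together with \eqref{eq:HQ}, this gives $Q\le(1/2+2/m)C^*$. Finally, $H+\gamma Q=(H+Q)+(\gamma-1)Q\le\Gamma$, because $\gamma\le2$.
\end{proof}

\begin{lemma}\label{lem:converge}
The final family satisfies $\E Z\le\Gamma+17\bar J/m$.
\end{lemma}

\begin{proof}
The iteration is related to the Frank--Wolfe method \cite{fw}. We evaluate prices after the layers have been added, which keeps the number of rounds independent of $T$.

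Fix a round. Let $\Psi$, $\Psi^+$ and $\Psi'$ be the expectations of \eqref{eq:score} at its start, after its layers, and after its shrinking step. Let $X^+$ and $z_j^+$ be the values after the layers.

Chains in one layer are disjoint, and $\phi(z)-\phi(z+\eta)\ge\eta\,p(z+\eta)$. So $\Psi-\Psi^+$ is at least $\eta$ times the expected total profit of the round.

Call epoch $i$ free if some layer of the round makes a choice there. This is determined by $\cF_{\sigma_i}$. An epoch that is not free is covered in all $2m^2$ layers, so $z_i^+\ge2$ and $p(z_i^++\eta)=0$. Take the chains of Lemma~\ref{lem:cover}. Each is a candidate in the first layer that makes a choice at its starting epoch, and the prices in that layer are at least $p(z_j^++\eta)$. At every other choice the best expected profit is nonnegative. There are at most $2m^2J$ choices, each with error at most $1/(2m^3)$. Since $p$ is $2m$-Lipschitz,
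\begin{align}
\frac{\Psi-\Psi^+}\eta&\ge\E\sum_jp(z_j^++\eta)-\Gamma-\frac{\bar J}m\nonumber\\
&\ge\E\sum_jp(z_j^+)-\Gamma-\frac{3\bar J}m.\label{eq:gain}
\end{align}

For the shrinking step, $\phi((1-\eta)z)-\phi(z)\le\eta z\,p((1-\eta)z)$. The quantity $z\,p((1-\eta)z)$ vanishes for $z>2$. It is therefore at most $4$, and also at most $zp(z)+8/m$. Hence $\Psi'\le\Psi^++4\eta\bar J$, and
\begin{equation}\label{eq:shrink}
\frac{\Psi'-\Psi^+}\eta\le-\E X^++\E\sum_jz_j^+p(z_j^+)+\frac{8\bar J}m.
\end{equation}
Convexity gives $(z-1)p(z)\le\phi(1)-\phi(z)$, and $\phi(1)=1/m$. Subtracting \eqref{eq:gain} from \eqref{eq:shrink},
\[
\frac{\Psi'-\Psi}\eta\le\Gamma+\frac{12\bar J}m-\Psi^+\le\Gamma+\frac{14\bar J}m-\Psi'.
\]
So each round divides any excess over $\Gamma+14\bar J/m$ by at least $1+\eta$. Initially $\Psi=\phi(0)\bar J\le3\bar J$, and $(1+\eta)^{m^3}\ge m$. The claim follows.
\end{proof}

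The three lemmas prove \eqref{eq:gamma}. At the top level, $\gamma_k\le1+42/m+2^{-k}\le1+43/m$.

It remains to implement the choices, which we do by sparse sampling \cite{kmn}. From here on $k$ denotes the top level. A grid lease has score at most $m+1$. By induction on the level, all scores and profits are bounded in absolute value by $P=(mT)^{O(k)}$.

Choosing a chain involves at most $h=m^3+1$ binary decisions: whether to launch, and whether to drop at each mark. A state records the instance, the position within the chain and the observed history. An instance that arises is specified by a history and at most $k+1$ starting times, so there are $2^{\mathrm{poly}(\ell,m)}$ states. A transition is sampled by drawing a path from the model given the observed history. The terminal payoff is computed by evaluating the earlier layers and the next lower level on such a path.

Estimate action values by backward recursion, averaging over $M$ sampling seeds at each stage. The seeds are drawn once. They are shared among states, and are independent across stages, layers and levels. Given the seeds of later stages, earlier layers and lower levels, each estimate is an average of independent bounded variables. By Hoeffding's inequality and a union bound, $M=(m\ell)^{O(k)}$ makes all these averages accurate to $1/(4m^3h)$ in all states, except with probability $1/(mP)$.

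On that event, backward induction shows that the estimated value is within $1/(4m^3)$ both of the optimal value and of the value of acting greedily. All choices then have the required accuracy. On the failure event, Lemma~\ref{lem:round} still bounds the expected cost by $P$. As $C^*\ge1$, the overall ratio is at most $1+44/m\le1+\epsilon$.

Each new layer multiplies the time needed to evaluate the construction on a path by at most $(m\ell)^{O(1)}(2M)^{h+1}$. There are $2m^5k$ layers over all levels. The total time is $\ell^{\,\mathrm{poly}(m)}$, which proves Theorem~\ref{thm:ptas}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:storage}:}
We use the standard multiplicative weights reduction \cite{pst,hedge}. Put $\delta=\epsilon/10$ and $C^*=C^*(B)$. Then $K_{\min}\le C^*\le NTK_{\max}$, where $K_{\min}$ and $K_{\max}$ are the extreme fetching costs.

For an average budget, let $g_1(\pi)$ be the expected average occupancy divided by $B$. For a hard capacity, let $g_i(\pi)$ be the expected occupancy in storage step $i$ divided by $B$. Always $0\le g_i\le N$, and feasible policies have $g_i\le1$.

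Fix a guess $\hat C$ and weights $w_i\ge0$ with $\sum_iw_i\le1$. The objective $C(\pi)+(\hat C/\delta)\sum_iw_ig_i(\pi)$ is a sum of priced problems. By independence, the paths of other items act only as private randomness for a given item. So Theorem~\ref{thm:ptas} with accuracy $\delta^2$, applied item by item, gives a policy with
\[
C(\pi)+\frac{\hat C}\delta\sum_iw_i(g_i(\pi)-1)\le(1+\delta^2)C^*+\delta\hat C.
\]
Update $w$ by Hedge, with gains $g_i-1$ and one extra expert of gain zero. Estimate each $g_i$ within $\delta^2$ by simulation. Hedge has average regret $O(N\sqrt{\ln(T+1)/R})$ after $R$ iterations, which is at most $\delta^2$ for a polynomial $R$. The average $\bar\pi$ of the iterates then satisfies
\[
C(\bar\pi)+\frac{\hat C}\delta\bigl(\max_ig_i(\bar\pi)-1\bigr)^+\le(1+\delta^2)C^*+4\delta\hat C.
\]
If $\hat C\ge C^*$, this forces $\max_ig_i\le1+2\delta$. Double $\hat C$, starting from $K_{\min}$, until the estimated maximum is at most $1+3\delta$. At that point $\hat C\le2C^*$, so $C(\bar\pi)\le(1+9\delta)C^*$ and $\max_ig_i\le1+4\delta$. Polynomially many samples make all estimates correct with probability $1-2^{-\ell}$. This settles the average budget.

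For a hard capacity, let each item pick its iterate and its seeds independently. Expectations are unchanged, and each occupancy is a sum of independent variables in $[0,b_{\max}]$. By the Chernoff bound, it exceeds $(1+\epsilon)B$ with probability at most $\exp(-\epsilon^2B/(10b_{\max}))$. Just before the first overflow, empty the cache and serve all later requests by fetching. This adds at most $NTK_{\max}$. By \eqref{eq:large} and a union bound, its expected contribution is at most $\delta K_{\min}\le\delta C^*$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:six}:}
Scale the fetching cost to $1$. Run three procedures, and fetch the requested item whenever any of them asks.

The first is the balancing rule for the whole catalog, with the vector of counters as its log. Its charge is $c_a(V_n(t)-V_n(s))$, where $n$ is the item requested at $t$. Any catalog policy induces a policy for this single problem at no greater cost. So this procedure costs at most $2C^*(B)$ by Theorem~\ref{thm:two}. Let $\sigma$ denote its latest fetch.

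The second fetches each item at its first request. If it last fetched item $n$ at $a$, it records $c_a(V_n(\sigma)-V_n(a))^+$ at each request for $n$. It fetches again, and resets, when the recorded sum would exceed $1$. For consecutive such fetches $a<a'$, any policy either fetches $n$ in $(a,a']$ or pays more than $1$ in aging cost for $n$ there. So its fetches and recorded charges total at most $2C^*(B)$ in expectation. The true aging cost of a request is at most the sum of the first two procedures' charges.

The third fetches on misses and evicts by a dominating distribution \cite{lpr}. Its factor two is due to \cite{pv}; we include a proof that allows side information. When the held set $S$ is too large by one item, the cache has just read all logs. Let $a_{uv}$ be the conditional probability that $u$ is next requested strictly before $v$. Since $a_{uv}+a_{vu}\le1$, the minimax theorem gives a distribution for the evicted item $u$ with $\E a_{uv}\le1/2$ for all $v\in S$. A linear program finds it.

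Let $U$ be the optimal expected number of future misses for a paging policy that always sees the entire past. We claim that $U(S-u)-U(S-v)\le a_{uv}$. Let the first cache imitate the second. If the second evicts $u$, the first evicts $v$, and they merge. If $u$ is requested first, one extra miss merges them. If $v$ is requested first, the first cache saves a miss and then differs in at most one item, which costs at most one miss later. This proves the claim.

Each eviction thus loses at most $1/2$ in expectation against the optimal action. Telescoping $U$, the expected number of misses is at most the paging optimum plus half of itself. Prefetching does not reduce the number of fetches in paging, so that optimum is at most $C^*(B)$. The third procedure therefore costs at most $2C^*(B)$, and the total is at most $6C^*(B)$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:hard}:}
Let $h_1,\dots,h_d$ be vectors over $\mathbb F_2$, and let $y\ne0$ be in their span. Let $w$ be the least number of them whose span contains $y$. Approximating $w$ within any constant is NP-hard; this is the syndrome form of the nearest codeword problem \cite{abss}.

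Let $L$ be the least power of two with $L\ge2d$. Let $x$ be a uniformly random binary matrix with $\log_2L$ columns, and read each row vector $h^\top x$ as an integer in $\{0,\dots,L-1\}$. Take $c_a=1$ and unit fetching cost.

In slot $i\le d$ there is no request, and the counter is $iL+h_i^\top x$. Each of the next $L$ slots has one request. In these slots the counter equals $(d+1)L$, except that it is larger by $L$ from the $\theta$-th slot on, where $\theta=1+y^\top x$. Counters are nondecreasing. Conditioning on any readings amounts to enumerating $\theta$ and solving linear equations, so forecasts and samples take polynomial time.

Fetching in $w$ suitable early slots reveals $\theta$. Two more fetches then avoid all aging cost. So the optimum is at most $w+2$.

Conversely, fix a policy and its randomness, and condition on its readings in the first $d$ slots. Let $S$ be the set of those slots in which it fetched. The matrix $x$ is uniform subject to these readings, even though $S$ was chosen adaptively. If $y$ lies in the span of $\{h_i:i\in S\}$, the policy has paid $|S|\ge w$. Otherwise $\theta$ is uniform on $\{1,\dots,L\}$.

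In the latter case, the action in the $u$-th request slot is the same for all $\theta\ge u$. Fetching costs at least $\Pr(\theta\ge u)$ in expectation. Not fetching costs at least $L\Pr(\theta=u)=1$. Summing over $u$ gives an expected cost of at least $L/2\ge d\ge w$.

The optimum therefore lies in $[w,w+2]\subseteq[w,3w]$, which proves the first claim. For the second, simulate a policy with ratio $a$. Output $S$ if its vectors span $y$, and output all $d$ vectors otherwise. The expected size is at most $3aw$. By Markov's inequality this is a randomized constant-factor approximation that always returns a valid solution, so $\mathrm{NP}=\mathrm{RP}$.

\end{document}
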